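# Convergence and Divergence Theorems for the Split Equality Problem under Ergodic Update Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H_0,\dots,H_m$ ($m\ge2$) be separable real Hilbert spaces, $C_j\subseteq H_j$ closed convex sets, and $A_j:H_j\to H_0$ nonzero bounded linear operators. The split equality problem asks for $x_j\in C_j$ with $\sum_jA_jx_j=0$. Consider the method whose $n$th step replaces the single block $x_i$, $i=i_n$, by $P_{C_i}(x_i-\lambda_iA_i^*\sum_jA_jx_j)$, with constant steps $\lambda_j=\kappa_j/\|A_j\|^2$, $0<\kappa_j<2$. For two alternating blocks this is Moudafi's alternating CQ algorithm. Suppose that the order $(i_n)$ is stationary and ergodic and uses every block. We prove that the method converges weakly, almost surely, on every solvable problem **if and only if $(i_n)$ is a reversible Markov chain**. For these chains the squared residual is almost surely $o(1/n)$, and a viscosity version converges strongly in mean square. For every other such order, and any prescribed $\kappa_j$, there is a solvable infinite-dimensional problem on which, almost surely, the iterates are unbounded and the squared residual is not $O(1/n)$. In particular, two-block alternation is the only periodic order that always converges, and random reshuffling can diverge even with two blocks.

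## 1. Introduction and Preliminaries

All Hilbert spaces below are real and separable, and $t_+=\max\{t,0\}$. A map $F$ is strongly monotone if $\langle Fx-Fy,x-y\rangle\ge\sigma\|x-y\|^2$ for some $\sigma>0$. A bounded linear operator $T$ is strongly positive with coefficient $\bar\gamma>0$ if $\langle Tx,x\rangle\ge\bar\gamma\|x\|^2$. The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive and satisfies
$$\langle x-P_Cx,\,y-P_Cx\rangle\le0,\qquad y\in C.\tag{1}$$

The split feasibility problem of Censor and Elfving [1], to find $x\in C$ with $Ax\in Q$, is commonly solved by Byrne's CQ algorithm [2]. Moudafi [3] introduced the split equality problem, to find $x\in C$ and $y\in Q$ with $Ax=By$, together with the alternating CQ algorithm
$$x_{n+1}=P_C\big(x_n-\lambda_1A^*(Ax_n-By_n)\big),\qquad y_{n+1}=P_Q\big(y_n+\lambda_2B^*(Ax_{n+1}-By_n)\big).\tag{2}$$
He proved weak convergence for a common step below $\min\{\|A\|^{-2},\|B\|^{-2}\}$; see also the alternating proximal method of [4]. Since (2) includes alternating projections, norm convergence can fail [5]. Wu, Chen and Shi [6], whose paper is our starting point, sought norm convergence through the viscosity method of Marino and Xu [7]. They work in the product space and move both variables at once, which makes the theory of nonexpansive maps available.

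We ask when the variables can instead be moved one at a time. Let $m\ge2$, let $C_j\subseteq H_j$ be nonempty closed convex sets, and let $A_j:H_j\to H_0$ be nonzero bounded linear operators. For $w=(x_1,\dots,x_m)$ in $H=H_1\times\dots\times H_m$, put
$$Gw=\sum_jA_jx_j,\qquad S=C_1\times\dots\times C_m,\qquad\Gamma=\{w\in S:Gw=0\}.\tag{3}$$
The problem is *solvable* if $\Gamma\ne\emptyset$. An *order* is a possibly random sequence $(i_n)$ in $\{1,\dots,m\}$. Given $w_0\in S$, define $w_n=(x_1^n,\dots,x_m^n)$ by
$$x_i^{n+1}=P_{C_i}\big(x_i^n-\lambda_iA_i^*Gw_n\big)\quad(i=i_n),\qquad x_j^{n+1}=x_j^n\quad(j\ne i_n),\tag{4}$$
where $\lambda_j=\kappa_j/\|A_j\|^2$ and $0<\kappa_j<2$.

We call an order *ergodic* if it is stationary and ergodic and $\pi_j=\Pr(i_0=j)>0$ for every $j$. Periodic orders using all blocks become ergodic after a uniformly random initial shift. So does random reshuffling, which concatenates independent uniform permutations. An irreducible Markov chain with transition matrix $(p_{jl})$ and stationary law $\pi$ is *reversible* if $\pi_jp_{jl}=\pi_lp_{lj}$. Examples are independent sampling, the alternation of two blocks, and the random walk on a connected undirected graph.

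Method (4) is a block coordinate projected gradient method. In finite dimensions, convergence of cyclic methods is known under error bounds [8], and for bounded orbits under the Kurdyka–Łojasiewicz inequality [9]. Their classical $O(1/n)$ rate [10] involves the radius of a sublevel set rather than the initial distance to a solution. Exact block minimization can fail to converge for nonquadratic smooth convex functions [11].

For independent sampling, Combettes and Pesquet [12] and Salzo and Villa [13] proved almost sure weak convergence in Hilbert spaces. With [3], these are the closest results to ours. Markov orders were studied in [14] for unconstrained finite-dimensional problems, in terms of function values and gradients. Random reshuffling is known to repair a worst case of the cyclic order [15].

In this paper we determine all ergodic orders for which (4) always converges: they are the reversible Markov chains (Theorem 7). The same condition decides whether the squared residual has a dimension-free $O(1/n)$ bound in terms of the initial distance to a solution. For these orders we also prove a strong convergence theorem of the type sought in [6] (Theorem 8). Our counterexamples concern constant steps and depend on the order and on the $\kappa_j$. We do not claim divergence in a fixed finite dimension.

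The proofs borrow the Poisson equation and averaging from stochastic approximation [16, 17], and the almost sure use of Opial's lemma from [12]. The half-space condition in Lemma 5 is an oblique version of the one for steepest descent curves in [18]. We begin with two known lemmas and four auxiliary results.

**Lemma 1** (see [19]). *Let $\Gamma$ be a nonempty subset of a Hilbert space. If $\|w_n-w\|$ converges for each $w\in\Gamma$ and all weak cluster points of $(w_n)$ lie in $\Gamma$, then $(w_n)$ converges weakly to a point of $\Gamma$.*

**Lemma 2** (see [20]). *Let $s_n,b_n,t\ge0$ and $a_n\in[0,1]$, with $\sum a_n=\infty$ and $\sum b_n<\infty$. If $s_{n+1}\le(1-a_n)s_n+a_nt+b_n$ for large $n$, then $\limsup s_n\le t$.*

**Lemma 3.** *Let $w\in S$, $r=Gw$, $v\in H_i$, $\lambda_i>0$, and $x_i+d=P_{C_i}(x_i-\lambda_i(A_i^*r+v))$. For $x^*\in C_i$ and $u=x_i-x^*$,*
$$\|r+A_id\|^2\le\|r\|^2-\Big(\frac2{\lambda_i}-\|A_i\|^2\Big)\|d\|^2-2\langle v,d\rangle,\tag{5}$$
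$$\|u+d\|^2-\|u\|^2\le-2\lambda_i\langle A_i^*r+v,\,u+d\rangle.\tag{6}$$

*Proof.* By (1), $\langle d+\lambda_i(A_i^*r+v),\,y-x_i-d\rangle\ge0$ for $y\in C_i$. Taking $y=x_i$ and expanding the square gives (5). Taking $y=x^*$ and using $\|u+d\|^2-\|u\|^2\le2\langle d,u+d\rangle$ gives (6). ∎

For a matrix $K$ and a tuple $z=(z_j)$ of vectors, we write $(Kz)_i=\sum_jK_{ij}z_j$.

**Lemma 4.** *For an irreducible reversible chain there are symmetric matrices $K,L$ such that, for all vectors $z_1,\dots,z_m$ in a Hilbert space,*
$$\sum_jp_{ij}(Lz)_j=(Kz)_i,\qquad\frac{z_i}{\pi_i}=(Lz)_i-(Kz)_i+\sum_jz_j,\tag{7}$$
$$\sum_{j,l}K_{jl}\langle z_j,z_l\rangle\ge-\frac12\sum_j\frac{\|z_j\|^2}{\pi_j}.\tag{8}$$

*Proof.* The transition matrix is self-adjoint on $L^2(\pi)$. Take an orthonormal eigenbasis $\psi_1=1,\psi_2,\dots,\psi_m$. Its eigenvalues satisfy $\theta_l\in[-1,1)$ for $l\ge2$. Put
$$K=\sum_{l\ge2}\frac{\theta_l}{1-\theta_l}\psi_l\psi_l^{\mathsf T},\qquad L=\sum_{l\ge2}\frac1{1-\theta_l}\psi_l\psi_l^{\mathsf T}.$$
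The assertions follow from $\sum_{l\ge1}\psi_l\psi_l^{\mathsf T}=\operatorname{diag}(1/\pi_j)$ and $\theta_l/(1-\theta_l)\ge-1/2$. ∎

Call $V:\mathbb R^k\to\mathbb R^k$ *regular* if it is Lipschitz, strongly monotone and positively homogeneous. Such a map is bijective, and its inverse is regular. We let it act coordinatewise on families of vectors in $\mathbb R^k$. This preserves its constants in the $\ell^2$ norm.

**Lemma 5.** *Let $V$ be regular but not a symmetric linear map. There are finitely supported $y_0,y_1,\dots\in\ell^2(\mathbb R^k)$ with $\|y_n\|\to\infty$ such that $\nu_n=V^{-1}(y_n-y_{n-1})$ satisfies*
$$\langle\nu_n,\,y-y_n\rangle\ge1\qquad\text{for }n\ge1,\ y\in\{0,y_{n+1},y_{n+2},\dots\}.\tag{9}$$

*Proof.* Put $U=V^{-1}$. For a closed polygonal path $u$ in $\mathbb R^k$, let $I(u)=\int\langle U(u'),u\rangle\,dt$. By homogeneity, $I$ does not depend on the speed of traversal.

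First we show that $I(u)<0$ for some closed polygon starting at $0$. Otherwise $I\ge0$ for all closed polygons, since we may join any of them to $0$ and traverse it many times. As $I(u+c)=I(u)+\langle\int U(u')\,dt,c\rangle$ for every vector $c$, we get $\int U(u')\,dt=0$. For triangles this says $U(v)+U(v')+U(-v-v')=0$, so $U$ is linear. The triangle with vertices $0,v,v'$ then gives $\langle Uv',v\rangle-\langle Uv,v'\rangle\ge0$ for all $v,v'$. Thus $U$ is symmetric, a contradiction.

Parametrize such a polygon so that $u$ vanishes outside $[0,\Lambda]$, $\Lambda\in\mathbb N$, and is affine between consecutive integers. Put $\omega=-I(u)>0$. For $h=2^{-j}$ and integers $p\ge1$, define
$$S_j(p)=\sum_{l=1}^{\Lambda/h}\big\langle U\big(u(lh)-u(lh-h)\big),\,u(lh+ph)-u(lh)\big\rangle,$$
$$\omega_j=-\sum_{l=1}^{\Lambda/h}\big\langle U\big(u(lh)-u(lh-h)\big),\,u(lh)\big\rangle.$$
The Riemann sums $\omega_j$ tend to $\omega$, so there is $j_0\ge0$ with $\omega_j\ge\omega/2$ for $j>j_0$. We have $|S_j(p)|\le cp2^{-j}$ with $c$ independent of $j,p$. Also $S_j(p)=\omega_j$ when $p2^{-j}\ge\Lambda$. Summing a geometric series gives
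$$\sum_{j=j_0+1}^{j_0+J}S_j(p)\ge-2c\Lambda\qquad\text{for all }J,p\ge1.$$

Choose $e\in\mathbb R^k$ with $b:=\langle Ue,e\rangle=2c\Lambda+1$, and then $J$ with $J\omega/2\ge3b+1$. Define the coordinates of $y_n$ by
$$y_n^{(j,l)}=u\big(2^{-j}(n-l)\big)\quad(j_0<j\le j_0+J,\ l\in\mathbb Z),\qquad y_n^{(0,l)}=\min\{(n-l)_+,2\}\,e\quad(l\ge-1).$$
Each $y_n$ is finitely supported, and $\|y_n\|^2\ge n\|e\|^2$. Among the coordinates $(0,l)$, the vector $\nu_n$ equals $Ue$ for $l=n-1,n-2$ and vanishes elsewhere. Hence
$$\langle\nu_n,y_{n+p}-y_n\rangle=\sum_jS_j(p)+b\ge1,\qquad\langle\nu_n,-y_n\rangle=\sum_j\omega_j-3b\ge1.\qquad∎$$

**Lemma 6.** *Let $V$ be as in Lemma 5. There is $R_0$ with the following property. For every $R>0$ there are $N$, finitely many affine functions $h_l$ on $(\mathbb R^k)^N$ with $h_l(0)\le0$, a solution of*
$$X'=V(-\nabla\varphi(X)),\qquad\varphi=\frac12\sum_l(h_l)_+^2,\tag{10}$$
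*and a time $t_*$ such that $\|X(0)\|\le R_0$, $\|X(t_*)\|>R$ and $t_*\varphi(X(t_*))>R^2$.*

*Proof.* Take the points of Lemma 5, and put $R_0=\|y_0\|$. Fix a large $M$, keep $y_0,\dots,y_M$, and redefine $y_{M+1}=0$ and $\nu_{M+1}=V^{-1}(-y_M)$. Only finitely many coordinates occur. Put
$$v_n=y_n-y_{n-1},\qquad\Theta_n=\langle\nu_n,v_n\rangle>0,\qquad\ell_n(X)=\langle\nu_n,y_n-X\rangle.$$
Then $\ell_n(0)\le0$ for $1\le n\le M+1$. For positive weights $c_l$, consider
$$X'=V\Big(\sum_{l=1}^nc_l\,\ell_l(X)_+\,\nu_l\Big),\qquad X(0)=y_0.\tag{11}$$
We show by induction on $n\le M+1$ that suitable weights make this solution pass arbitrarily close to $y_n$. For $n=0$ this is clear.

Given a small $\eta>0$, choose $c_1,\dots,c_{n-1}$ and $t_0$ so that $\|X(t_0)-y_{n-1}\|<\eta$. By continuous dependence, this remains true after adding a sufficiently small weight $c_n>0$. In what follows, the constants in $O(\eta)$ do not depend on the weights.

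By (9), $\ell_l\le-1$ on the segment $[y_{n-1},y_n]$ for $l\le n-2$. For $t\ge t_0$, as long as these $\ell_l(X)$ remain negative,
$$X'=V(p\,\nu_{n-1}+q\,\nu_n),\qquad p=c_{n-1}\ell_{n-1}(X)_+,\quad q=c_n\ell_n(X)_+,$$
where the first term is absent if $n=1$. Strong monotonicity and (9) give
$$\frac d{dt}\ell_{n-1}(X)\le-\sigma p\|\nu_{n-1}\|^2-q\langle\nu_{n-1},v_n\rangle\le-\sigma p\|\nu_{n-1}\|^2.$$
Since $\ell_{n-1}(X(t_0))=O(\eta)$ and $p=0$ once $\ell_{n-1}(X)\le0$, it follows that $\int p\,dt=O(\eta)$. Write $Q(t)=\int_{t_0}^tq$. As $V$ is Lipschitz,
$$X(t)=y_{n-1}+Q(t)v_n+O(\eta),\qquad Q'=c_n\big((1-Q)\Theta_n+O(\eta)\big)_+.\tag{12}$$
Thus $0\le Q\le1+O(\eta)$, and $X$ stays within $O(\eta)$ of the segment. For small $\eta$, therefore, (12) holds for all $t\ge t_0$. It forces $Q(\infty)=1+O(\eta)$, which completes the induction.

Finally, take $n=M+1$ and $h_l=\sqrt{c_l}\,\ell_l$, so that (11) is (10). Let $t_*$ be the first time at which $Q=1/2$. For small $\eta$, (12) gives
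$$\|X(t_*)\|\ge\frac{\|y_M\|}3,\qquad t_*\ge\frac1{4c_n\Theta_n},\qquad\varphi(X(t_*))\ge\frac{c_n\Theta_n^2}{18}.$$
Hence $t_*\varphi(X(t_*))\ge\Theta_{M+1}/72$. Since $\Theta_{M+1}\ge\sigma'\|y_M\|^2$ with $\sigma'>0$ depending only on $V$, it suffices to take $M$ large. ∎

## 2. Main Results

**Theorem 7.** *Fix $m\ge2$ and $\kappa_1,\dots,\kappa_m\in(0,2)$.*

*(a) Let the order be an irreducible reversible Markov chain, with any initial law. For every solvable problem and every $w_0\in S$, almost surely the sequence (4) converges weakly to a point of $\Gamma$ and $n\|Gw_n\|^2\to0$. Moreover, for $w^*=(x_j^*)\in\Gamma$,*
$$\mathbb E\|Gw_n\|^2\le\frac{c}{n+1}\sum_j\|A_j\|^2\|x_j^0-x_j^*\|^2,\tag{13}$$
*where $c$ depends only on the transition matrix and the $\kappa_j$.*

*(b) Let the order be ergodic but not a reversible Markov chain. There are a solvable problem in infinite-dimensional spaces and $w_0\in S$ such that, almost surely,*
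$$\sup_n\|w_n\|=\infty,\qquad\sup_nn\|Gw_n\|^2=\infty.\tag{14}$$
*Also, for each $R>1$ there are a finite-dimensional problem with polyhedral sets, $\|A_j\|^2=\kappa_j$ and $0\in\Gamma$, a point $w_0\in S$ with $\|w_0\|\le1$, and an index $n$ such that*
$$\Pr\big(\|w_n\|\ge R,\ n\|Gw_n\|^2\ge R^2\big)\ge1-1/R.\tag{15}$$
*In particular, (13) holds with no constant independent of the problem.*

*Proof of (a).* Let $\mathcal F_n$ be generated by $i_0,\dots,i_n$. For use in Theorem 8, we allow $A_i^*Gw_n$ in (4) to be replaced by $A_i^*Gw_n+v_n$, where $v_n\in H_{i_n}$ is $\mathcal F_n$-measurable.

First, we construct a Lyapunov function. With $K,L$ from Lemma 4, define on $H$
$$q(u)=\sum_j\frac{\|u_j\|^2}{\lambda_j\pi_j}+\sum_{j,l}K_{jl}\langle A_ju_j,A_lu_l\rangle.$$
By (8),
$$q(u)\ge\sum_j\Big(1-\frac{\kappa_j}2\Big)\frac{\|u_j\|^2}{\lambda_j\pi_j}.$$
So $q$ is the square of an equivalent Hilbert norm. It is comparable to $\sum_j\|A_j\|^2\|u_j\|^2$, with constants depending only on the chain and the $\kappa_j$.

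Fix $w^*\in\Gamma$. Put $u^n=w_n-w^*$, $z_j^n=A_ju_j^n$, $r_n=\sum_jz_j^n=Gw_n$, and
$$E_n=q(u^n)-2\langle r_n,(Lz^n)_{i_n}\rangle.$$
At step $n$, write $i=i_n$, $d=x_i^{n+1}-x_i^n$ and $\delta=A_id$, and omit the index $n$ on $u,z,r,v$. By (6),
$$q(u^{n+1})-q(u)\le-\frac2{\pi_i}\langle r,z_i+\delta\rangle-\frac2{\pi_i}\langle v,u_i+d\rangle+2\langle\delta,(Kz)_i\rangle+K_{ii}\|\delta\|^2.$$
Since $w_{n+1}$ is $\mathcal F_n$-measurable, the Markov property and the first identity in (7) give
$$\mathbb E\big[\langle r_{n+1},(Lz^{n+1})_{i_{n+1}}\rangle\mid\mathcal F_n\big]=\langle r+\delta,\,(Kz)_i+K_{ii}\delta\rangle.$$
Substitute the second identity in (7) for $z_i/\pi_i$. All terms containing $(Kz)_i$ cancel, leaving
$$\mathbb E[E_{n+1}\mid\mathcal F_n]\le E_n-2\|r\|^2-2\Big(\frac1{\pi_i}+K_{ii}\Big)\langle r,\delta\rangle-K_{ii}\|\delta\|^2-\frac2{\pi_i}\langle v,u_i+d\rangle.$$

Set $W_n=E_n+c_0\|r_n\|^2$. We use Young's inequality, the bound $\|\delta\|^2\le\kappa_i\|d\|^2/\lambda_i$, and (5). For a sufficiently large $c_0$, depending only on the chain and the $\kappa_j$, they give
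$$\tfrac12q(u^n)\le W_n\le c_1q(u^n),\tag{16}$$
$$\mathbb E[W_{n+1}\mid\mathcal F_n]\le W_n-\|r\|^2-\frac{\|d\|^2}{\lambda_i}-\frac2{\pi_i}\langle v,u_i\rangle+c_1\|v\|\|d\|.\tag{17}$$
The constant $c_1$ has the same dependence as $c_0$.

Next, take $v_n=0$. Then $(W_n)$ is a nonnegative supermartingale, and $\sum_n\mathbb E\|r_n\|^2\le c_1q(u^0)$. By (5), $\|r_n\|$ is nonincreasing. This proves (13), and also $n\|r_n\|^2\to0$ almost surely.

Finally, $W_n$ converges almost surely, so $(w_n)$ is bounded by (16). Since $r_n\to0$, the sequence $q(w_n-w^*)$ converges. Outside one null set, this holds for all $w^*$ in a countable dense subset of $\Gamma$, and hence for all $w^*\in\Gamma$. Every weak cluster point lies in $\Gamma$, because $S$ is weakly closed and $Gw_n\to0$. Lemma 1, applied in the norm $\sqrt q$, proves (a). ∎

*Proof of (b).* Extend the order to a stationary ergodic sequence indexed by $\mathbb Z$. Almost surely, each index occurs infinitely often in both time directions. Put $\chi_n=\mathbf 1_{\{i_n=1\}}$ and $\kappa=\min\{1,\kappa_1,\dots,\kappa_m\}$.

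We shall apply a constant force to the first block of a small auxiliary system and compute the mean velocity of that block. For some system, the map from force to velocity satisfies the hypothesis of Lemma 6. We then make (4) follow the flow (10).

*Step 1: the velocity map.* Choose $k\ge1$, an index $\iota$, a number $0<\beta\le\kappa/2$, a vector $a\in\mathbb R^k$, and symmetric $k\times k$ matrices $M_1,\dots,M_m$ such that
$$0\prec I-M_j\prec\frac\kappa2I,\qquad\rho:=\max\{1-\beta,\|M_1\|,\dots,\|M_m\|\}+\|a\|<1.\tag{18}$$
Note that $\|a\|^2<\beta$. Put $D_j=(I-M_j)^{1/2}$. For forces $g_n\in\mathbb R^k$, consider the recursion in $\mathbb R^k\times\mathbb R$
$$s_{n+1}=M_{i_n}s_n+D_{i_n}^2a\,\xi_n+\chi_nD_1g_n,\qquad
\xi_{n+1}=\begin{cases}\big((1-\beta)\xi_n+\langle a,s_n\rangle\big)_+,&i_n=\iota,\\ \xi_n,&i_n\ne\iota.\end{cases}\tag{19}$$

Let $\Delta_n$ be the distance, in the norm $\max\{\|s\|,|\xi|\}$, between two solutions whose forces differ by at most $\delta$. After a step, their $s$-components differ by at most $\rho\Delta_n+\delta$. The difference of their $\xi$-components is at most $\rho\Delta_n$ if $i_n=\iota$, and is unchanged otherwise. Thus $(\Delta_n-\delta/(1-\rho))_+$ never increases, and it contracts by the factor $\rho$ whenever $i_n=\iota$. Hence
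$$\Delta_n\le\frac\delta{1-\rho}+\rho^{\#\{l\le t<n\,:\,i_t=\iota\}}\Delta_l,\qquad l\le n.\tag{20}$$

For a constant force $g$, start from $0$ at time $l$ and let $l\to-\infty$. By (20), this produces the unique bounded solution $(s_n(g),\xi_n(g))_{n\in\mathbb Z}$. Its value at time $n$ is a fixed measurable function of $(i_{n-1},i_{n-2},\dots)$. It is positively homogeneous and $(1-\rho)^{-1}$-Lipschitz in $g$. Define
$$V(g)=\mathbb E\Big[\chi_0\Big(g-D_1\big(s_0(g)-a\xi_0(g)\big)\Big)\Big].\tag{21}$$
This map is Lipschitz and positively homogeneous.

To compute it, introduce the random matrices
$$R^\pm=\sum_{n\ge1}\chi_{\pm n}\,M_{i_{\pm1}}M_{i_{\pm2}}\cdots M_{i_{\pm(n-1)}},$$
where an empty product is $I$. The vector $\tilde s_n=s_n-a\xi_n$ satisfies
$$\tilde s_{n+1}=M_{i_n}\tilde s_n+\chi_nD_1g-a(\xi_{n+1}-\xi_n).\tag{22}$$
Iterate (22) into the past, substitute in (21), and use stationarity to shift each increment of $\xi$ to time $0$. This gives
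$$V(g)=V_0g+D_1\mathbb E\big[(\xi_1(g)-\xi_0(g))(R^+)^{\mathsf T}a\big],\qquad V_0=\pi_1I-D_1\mathbb E[\chi_0R^-]D_1.\tag{23}$$

We claim that $\langle g,V_0g\rangle>0$ for $g\ne0$. Take $a=0$ and put $d_n=\chi_ng-D_{i_n}s_n$. Then $s_{n+1}=s_n+D_{i_n}d_n$, so
$$\|s_{n+1}\|^2-\|s_n\|^2\le2\chi_n\langle g,d_n\rangle-\|d_n\|^2.$$
Taking expectations gives $2\langle g,V_0g\rangle\ge\mathbb E\|d_0\|^2$. If the right side vanishes, then all $d_n$ vanish and $s_n$ is constant. A step with $i_n=2$ shows that $s_n=0$, and a step with $i_n=1$ then shows that $g=0$. This proves the claim.

By (23), $V-V_0$ has Lipschitz constant at most $2\|a\|/(1-\rho)^2$. So, for fixed $M_j,\beta,\iota$, the map $V$ is regular whenever $a$ is small enough.

*Step 2: some regular velocity map is not symmetric linear.* Suppose that every regular map arising from (21) is symmetric and linear. We show that the order is then a reversible Markov chain, contrary to the hypothesis.

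Take matrices $M_j$ with $0\prec I-M_j\prec(\kappa/2)I$ and with all entries positive. These form a nonempty open set of symmetric matrices. Take vectors $a,b$ with positive entries, and put $g=D_1^{-1}b$. Let $s_n^0$ be the bounded solution for the force $g$ with zero coupling vector. Then $s_0^0=R^-b$, and $Y_n:=\langle a,s_n^0\rangle\ge0$.

Now use the coupling vector $\eta a$, with $\eta>0$ small. For the force $-g$, the pair $(-s_n^0,0)$ is a bounded solution of (19). Hence $V(-g)=-V_0g$. Linearity gives $V(g)=V_0g$, and (23) yields
$$\mathbb E\big[(\xi_1(g)-\xi_0(g))\langle a,R^+b'\rangle\big]=0\qquad(b'\in\mathbb R^k).\tag{24}$$

As $\eta\to0$, (22) shows that $s_n(g)\to s_n^0$ uniformly. Since $Y_n\ge0$ and $1-\beta<1$, it follows from (19) that $\xi_n(g)/\eta$ tends uniformly to the bounded solution of
$$\hat\xi_{n+1}-\hat\xi_n=\mathbf 1_{\{i_n=\iota\}}(Y_n-\beta\hat\xi_n).$$
Thus (24) also holds with $\hat\xi$ in place of $\xi(g)$. If $0>\tau_1>\tau_2>\cdots$ are the negative times at which $\iota$ occurs, then
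$$\beta\hat\xi_0=\beta\sum_{l\ge1}(1-\beta)^{l-1}Y_{\tau_l}.$$
By the ergodic theorem, the Cesàro means of the bounded sequence $(Y_{\tau_l})$ tend almost surely to $\mathbb E[Y_0\mid i_0=\iota]$. So do these Abel means as $\beta\to0$. Bounded convergence gives
$$\operatorname{Cov}\big(\langle a,R^-b\rangle,\ \langle a,R^+b'\rangle\ \big|\ i_0=\iota\big)=0.\tag{25}$$
The symmetry of $V_0$ also gives
$$\mathbb E[\chi_0R^-]=\mathbb E[\chi_0R^-]^{\mathsf T}.\tag{26}$$

The series for $R^\pm$ converge locally uniformly for complex matrices of norm less than $1$. So (25) and (26) are identities between real analytic functions of their parameters, valid on a nonempty open set. They therefore hold for all $k$, all real symmetric $M_j$ with $\|M_j\|<1$, and all $a,b,b'$.

We now choose matrices that detect a given word. For a word $\mathsf u=(u_1,\dots,u_{p-1})$, possibly empty, define on $\mathbb R^p$
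$$N_j^{\mathsf u}=\sum_{l:\,u_l=j}\big(e_le_{l+1}^{\mathsf T}+e_{l+1}e_l^{\mathsf T}\big).$$
The $(1,p)$ entry of $N_{j_1}^{\mathsf u}\cdots N_{j_n}^{\mathsf u}$ vanishes if $n<p-1$. For $n=p-1$, it is $1$ if $(j_1,\dots,j_n)=\mathsf u$ and $0$ otherwise. Thus, for $M_j=tN_j^{\mathsf u}$ and $t\to0$, we have uniformly
$$t^{1-p}\langle e_1,R^\pm e_p\rangle\longrightarrow\mathbf 1\{(i_{\pm1},\dots,i_{\pm p})=(\mathsf u,1)\}.\tag{27}$$

Let $\mathsf v$ be another word, of length $p'-1$. Apply (25) with
$$M_j=t(N_j^{\mathsf u}\oplus N_j^{\mathsf v}),\qquad a=e_1\oplus e_1,\qquad b=e_p\oplus0,\qquad b'=0\oplus e_{p'}.$$
By (27), the events $(i_{-1},\dots,i_{-p})=(\mathsf u,1)$ and $(i_1,\dots,i_{p'})=(\mathsf v,1)$ are independent given $i_0=\iota$. Up to a null set, every cylinder event of the past or the future is a countable disjoint union of such events: extend its word to the next occurrence of $1$. Since $\iota$ is arbitrary, the past and the future are conditionally independent given the present. So the order is a Markov chain. It is time-homogeneous by stationarity and irreducible by ergodicity.

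Next compare the $(1,p)$ and $(p,1)$ entries of (26) for $M_j=tN_j^{\mathsf u}$. Their coefficients of $t^{p-1}$ show that the word $(1,\mathsf u,1)$ has the same probability as its reversal. Sum this over the words $(1,\mathsf u',j,l,\mathsf u'',1)$ in which $\mathsf u'$ and $\mathsf u''$ contain no $1$. The result is
$$\Pr(i_0=j,\,i_1=l)=\Pr(i_0=l,\,i_1=j).$$
So the chain is reversible, which is the desired contradiction.

*Step 3: making (4) follow the flow.* Fix a system from Step 1 whose map $V$ is regular but not symmetric linear. Given $R$, take $N,h_l,\varphi,X(\cdot),t_*$ from Lemma 6. For $\varepsilon>0$, define a split equality problem as follows.

- Every block $j$ contains a variable $X^{(j)}\in(\mathbb R^k)^N$.
- Block $\iota$ also contains $\xi\in\mathbb R^N$, with the constraint $\xi\ge0$.
- Block $1$ also contains $\zeta=(\zeta_l)$, with the constraints $\zeta_l\ge\varepsilon h_l(X^{(1)})$.

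There are no other constraints. With $D_j$ and $a$ acting on each of the $N$ coordinates, put
$$s=\sum_jD_jX^{(j)},\qquad Gw=\Big(s-a\xi,\ \sqrt{\beta-\|a\|^2}\,\xi,\ \sqrt\beta\,\zeta\Big).$$
The sets are polyhedral, $0\in\Gamma$, and $\|A_j\|^2\le\|D_j\|^2+\beta\le\kappa$. Run (4) with $\lambda_j=1$, starting from
$$X^{(1)}=X(0),\qquad X^{(2)}=-D_2^{-1}D_1X(0),\qquad\zeta_l=\varepsilon h_l(X(0))_+,$$
and all other variables zero. For small $\varepsilon$, we have $\|w_0\|\le R_1$ with $R_1$ independent of $R$.

Write $X_n$ for $X^{(1)}$ at time $n$. The constants in the estimates below do not depend on $\varepsilon$, $n$ or the realization of the order. Since $\|Gw_0\|=O(\varepsilon)$, (5) gives
$$\|w_{n+1}-w_n\|=O(\varepsilon),\qquad\|\zeta^n\|=O(\varepsilon).\tag{28}$$
When $i_n=1$, the Karush–Kuhn–Tucker conditions for the projection give
$$\zeta_l^{n+1}=\max\{(1-\beta)\zeta_l^n,\ \varepsilon h_l(X_{n+1})\},$$
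$$X_{n+1}=X_n-D_1(s_n-a\xi_n)-\varepsilon\sum_l\big(\zeta_l^{n+1}-(1-\beta)\zeta_l^n\big)\nabla h_l.\tag{29}$$

The excess $\zeta_l^n-\varepsilon h_l(X_n)_+$ is nonnegative, starts at $0$, and changes only at these steps. By (28), its new value is at most $1-\beta$ times its old value plus $O(\varepsilon^2)$. So it is always $O(\varepsilon^2)$. Consequently the last term of (29), with its sign, equals $\mu g_n$, where
$$\mu=\beta\varepsilon^2,\qquad g_n=-\nabla\varphi(X_n)+O(\varepsilon).$$
At the other steps, set $g_n=-\nabla\varphi(X_n)$. The $g_n$ are bounded, because $\varepsilon h_l(X_n)_+\le\zeta_l^n=O(\varepsilon)$.

Differentiating $\frac12\|Gw\|^2$ shows that each coordinate of $(\bar s_n,\bar\xi_n)=(s_n,\xi_n)/\mu$ obeys (19) with the forces $g_n$, starting from $0$. This sequence is bounded by (20). Therefore
$$X_{n+1}-X_n=\mu\chi_n\big(g_n-D_1(\bar s_n-a\bar\xi_n)\big)=O(\mu).\tag{30}$$

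By the ergodic theorem, almost surely $\iota$ has frequency $\pi_\iota$ and
$$\frac1n\sum_{l=0}^{n-1}\chi_l\Big(g-D_1\big(s_l(g)-a\xi_l(g)\big)\Big)\longrightarrow V(g)\tag{31}$$
for all rational $g$. By the Lipschitz bound, (31) then holds for all $g$. Fix such a realization.

By (30), the polygonal paths through the points $(\mu n,X_n)$ are uniformly Lipschitz. Let $\bar X$ be any locally uniform limit along a sequence $\varepsilon\to0$. Fix $t\ge0$ and $h>0$, and put $g=-\nabla\varphi(\bar X(t))$. For $t\le\mu n\le t+h$, we have $g_n=g+O(h)+o(1)$. By (20), $(\bar s_n,\bar\xi_n)$ differs there from $(s_n(g),\xi_n(g))$ by $O(h)+o(1)$ plus a bounded transient term. The average of that term tends to $0$, since for each $h'>0$ the number of occurrences of $\iota$ with $t\le\mu n\le t+h'$ tends to infinity.

Summing (30) and using (31), we obtain
$$\bar X(t+h)-\bar X(t)=hV(g)+O(h^2).$$
So $\bar X$ solves (10), and $\bar X=X$ by uniqueness. By the Arzelà–Ascoli theorem, $X_n\to X(t_*)$ almost surely as $\varepsilon\to0$, where $n=\lceil t_*/\mu\rceil$. For this $n$,
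$$\|w_n\|\ge\|X_n\|,\qquad n\|Gw_n\|^2\ge n\beta\|\zeta^n\|^2\ge2t_*\varphi(X_n).$$
Hence (15) holds for small $\varepsilon$, with $\|w_0\|\le R_1$.

*Step 4: conclusion.* Dilating the sets and the starting point dilates the orbit. Since $R_1$ is independent of $R$, we may therefore arrange that $\|w_0\|\le1$. Next, add to each block $j$ an unconstrained scalar variable, initially zero, and add $\sqrt{\kappa_j}$ times that variable as a new component of $Gw$. The orbit is unchanged, and now $\|A_j\|^2=\kappa_j$ and $\lambda_j=1=\kappa_j/\|A_j\|^2$. This proves (15).

Finally, take these examples for $R=4^l$, $l\ge1$, dilate the $l$th by $2^{-l}$, and form their Hilbert direct sum. The starting point has finite norm, $0$ is a solution, and $\|A_j\|^2=\kappa_j$. Method (4) acts separately on each summand. So, with probability at least $1-4^{-l}$, both suprema in (14) are at least $2^l$. Letting $l\to\infty$ proves (14). ∎

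For the orders in part (a), a viscosity term gives convergence in norm.

**Theorem 8.** *Suppose that $\Gamma\ne\emptyset$, $0<\lambda_j<2/\|A_j\|^2$, and the order is an irreducible reversible Markov chain. Let $f:H\to H$ be a contraction with coefficient $\alpha\in(0,1)$, let $T$ be strongly positive with coefficient $\bar\gamma$, and let $0<\gamma<\bar\gamma/\alpha$. Write $F=T-\gamma f=(F_1,\dots,F_m)$. Starting from $w_0\in S$, update only the block $i=i_n$, by*
$$x_i^{n+1}=P_{C_i}\Big(x_i^n-\lambda_i\big(A_i^*Gw_n+\alpha_nF_i(w_n)\big)\Big),\tag{32}$$
*where the deterministic numbers $\alpha_n\in(0,1)$ satisfy*

*(i) $\alpha_n\to0$; (ii) $\sum\alpha_n=\infty$; (iii) $\sum|\alpha_{n+1}-\alpha_n|<\infty$.*

*Then $\mathbb E\|w_n-\bar w\|^2\to0$, where $\bar w$ is the unique point of $\Gamma$ with*
$$\langle(T-\gamma f)\bar w,\,w-\bar w\rangle\ge0\qquad\text{for all }w\in\Gamma.\tag{33}$$

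*Proof.* The map $F$ is Lipschitz and strongly monotone with constant $\sigma=\bar\gamma-\gamma\alpha$, so (33) has a unique solution.

First, for each $\eta>0$ there is $c_\eta$ such that
$$\langle Fw,w-\bar w\rangle\ge\frac\sigma2\|w-\bar w\|^2-\eta-c_\eta\|Gw\|^2,\qquad w\in S.\tag{34}$$
Otherwise, strong monotonicity gives points $w^l\in S$ with
$$\frac\sigma2\|w^l-\bar w\|^2+\langle F\bar w,w^l-\bar w\rangle+l\|Gw^l\|^2<-\eta.$$
These points are bounded and $Gw^l\to0$. Any weak cluster point lies in $\Gamma$ and violates (33).

Next, use the notation of the proof of Theorem 7(a), with $w^*=\bar w$ and $v_n=\alpha_nF_{i_n}(w_n)$. Constants may now depend on the problem. Put $e_j^n=\langle F_j(w_n),u_j^n\rangle$ and $b_n=|\alpha_{n+1}-\alpha_n|$. Since $\|d\|=O(1+\|u^n\|)$, we have
$$\|e^n\|+\|e^{n+1}\|=O(1+\|u^n\|^2),\qquad\|e^{n+1}-e^n\|=O\big((1+\|u^n\|)\|d\|\big).$$
Choose $c_2$ with $2|(Le^n)_j|\le c_2(1+\|u^n\|^2)$, and define
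$$Z_n=W_n-2\alpha_n(Le^n)_{i_n}+c_2\alpha_n.$$
By (16) and (i), there are $c_3,c_4>0$ such that, for large $n$,
$$c_3\|u^n\|^2\le Z_n\le c_4(\|u^n\|^2+\alpha_n).\tag{35}$$

Apply (7) to the scalars $e_j^n$ in (17). The terms of size $\alpha_n(1+\|u^n\|)\|d\|$ are absorbed by $\|d\|^2/\lambda_i$ through Young's inequality. This gives
$$\mathbb E[Z_{n+1}\mid\mathcal F_n]\le Z_n-\|r_n\|^2-2\alpha_n\langle Fw_n,u^n\rangle+O(\alpha_n^2+b_n)(1+\|u^n\|^2).$$

Finally, put $t_n=\mathbb EZ_n$. For large $n$ we have $2\alpha_nc_\eta\le1$, so (34) and (35) yield
$$t_{n+1}\le(1-c_5\alpha_n)t_n+3\eta\alpha_n+c_6b_n(1+t_n),$$
where $c_5,c_6>0$ do not depend on $\eta$. At each such step, $\max\{t_n,1,3\eta/c_5\}$ grows by a factor of at most $1+2c_6b_n$. So $(t_n)$ is bounded by (iii). Lemma 2 now gives $\limsup t_n\le3\eta/c_5$. Since $\eta$ is arbitrary, (35) completes the proof. ∎

The order $1,2,1,2,\dots$ is a reversible Markov chain with no randomness. Taking $A_1=A$ and $A_2=-B$, we obtain the full range of constant steps for Moudafi's algorithm.

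**Corollary 9.** *Suppose that $Ax=By$ has a solution in $C\times Q$, that $(x_0,y_0)\in C\times Q$, and that $0<\lambda_1<2/\|A\|^2$ and $0<\lambda_2<2/\|B\|^2$. Then (2) converges weakly to a solution, and $\|Ax_n-By_n\|=o(n^{-1/2})$. Under the assumptions of Theorem 8 on $f,T,\gamma,\alpha_n$, the alternating version of (32) converges strongly to the solution of (33).*

Neither step bound can be enlarged. For $A=B=1$, $C=\mathbb R$ and $Q=\{0\}$, the iteration is $x_{n+1}=(1-\lambda_1)x_n$, and the roles of the blocks can be exchanged.

**Corollary 10.** *Let $m\ge2$ and $\kappa_j\in(0,2)$. Suppose that the order is either*

*(i) periodic, using every block, and different from the alternation of $m=2$ blocks; or*

*(ii) random reshuffling.*

*Then there are a solvable infinite-dimensional problem and $w_0\in S$ for which (4) satisfies (14), almost surely in case (ii).*

*Proof.* Give the order a uniformly random initial shift within one period or one permutation. The resulting order is ergodic.

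In case (i), it has only finitely many sample paths. If it is a Markov chain, each state must therefore have a single successor. The chain is then an $m$-cycle, which is reversible only for $m=2$.

In case (ii), the word $1,1$ has positive probability and the word $1,1,1$ has probability zero. So the order is not a Markov chain.

In both cases Theorem 7(b) applies. The zero shift has positive probability, so the almost sure conclusion holds for the original order as well. ∎

Case (i) includes the symmetric sweep with period $1,2,3,2$, and the variant of (2) that takes two steps in $x$ for each step in $y$.
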